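# WHEN TRAINING GENERATES THE SPECTRUM: HARMONIC LOCAL MINIMA OF UNDAMPED OSCILLATORY LAYERS WITH TIED WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The frequencies of an oscillatory state-space layer can be drawn at random or generated from a differential operator, and can then be trained. Approximation theory does not say where this training ends. We study that question for one undamped layer with scalar white input and a readout tied to the input weights. For a layer of complex modes trained to store and replay a sequence, we prove that every local minimiser is global, at every width and every sequence length. When the width is at most the length, gradient flow from almost every initialisation converges to a subset of a harmonic ladder. We then consider real oscillators fitted to a kernel with any continuous positive spectral density on a band. As the horizon grows, every local minimiser has the following form: outside a vanishing fraction of the band, either the residual vanishes locally or the active modes lie locally on a ladder, with quadrature weights. Finally, for slowly varying densities, every positive-density choice of interior rungs of one ladder traps gradient flow, so initialisation can decide which frequencies are represented. The first two results follow from a rigidity theorem for stable equilibria of the Fejér energy.

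## 1 INTRODUCTION

An oscillatory state-space model (SSM) stores its input in $m$ harmonic oscillators (Rusch & Rus, 2025). Their frequencies, called the spectrum, determine what is remembered over a horizon $T$. SpecOSS (Anonymous, 2027) generates the initial spectrum from Sturm–Liouville and related operators, and reports gains over random initialisation. That work also shows that learned timesteps can absorb differences between spectra. It therefore attributes the gains to initialisation and inductive bias, which its theory does not analyse. Two questions remain. Which spectra does training produce? What can an initial spectrum change?

One might expect no clean answer. The loss oscillates in each frequency on the scale $1/T$, and fitting even one sinusoid has on the order of $T$ poor local minima. The usual remedy is to add parameters until the target can be interpolated. A memory is meant to compress, however, so the important case is $m<T$.

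We find that for broadband targets the local minima have a rigid structure. The modes lock onto a *ladder* $\{(\varphi+2\pi j)/T: j\in\mathbb Z\}$. The squares of these frequencies are the eigenvalues of $-\partial^2$ on $[0,T]$ with quasi-periodic boundary conditions. Training thus produces part of a Sturm–Liouville spectrum without being told to.

All our results concern one undamped layer with scalar white input and tied weights. Our contributions are:

(i) For sequence recall with complex modes, we prove that there are no spurious local minima for any $m$ and $T$, and that gradient flow reaches a global minimiser from almost every starting point (Theorem 1).

(ii) For real oscillators and any continuous positive spectral density, we determine the local structure of all local minimisers on almost all of the band as $T\to\infty$, uniformly in $m$ (Theorem 2).

(iii) For slowly varying densities, we exhibit exponentially many regions that gradient flow cannot leave, and compute the best loss in each (Theorem 3).

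(iv) We prove the rigidity theorem behind (i) and (ii). It classifies the translation-invariant random stable equilibria of the Fejér energy (Theorem 4).

## 2 RELATED WORK

**Structured spectra and their theory.** Equally spaced frequencies appear in S4D-Lin (Gu et al., 2022) and among the spectra of SpecOSS. Lanthaler et al. (2023) and Huang et al. (2025) give approximation results for neural oscillators. François et al. (2025) prove a lower bound for a copy task and match it, up to constants, with an equally spaced filter. These works construct good parameters. We instead describe the parameters at which training can stop.

**Training recurrent spectra.** Hardt et al. (2018) prove that gradient descent identifies realisable linear systems under a condition on the transfer function. Morgan et al. (2026) analyse the ill-conditioning of pole learning. Poppel et al. (2026) observe, in quantum models, that trainable frequencies can remain near their initial values. Theorem 3 proves such confinement for a layer with many interacting modes.

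**Frame potentials and particle energies.** The closest precedent for Theorem 1 is the theorem of Benedetto & Fickus (2003) that the frame potential has no spurious local minima. Mixon et al. (2021) strengthen it to second-order critical points and gradient flow. There each vector may move freely on its sphere. A recurrence confines it to the curve $(1,e^{i\omega},\dots,e^{i(T-1)\omega})$, up to scale, so their descent directions are unavailable.

Our losses are also kernel discrepancies between a weighted particle system and a target. Known guarantees for such energies allow variations over all measures (Bilyk et al., 2019), take a many-particle limit (Chizat & Bach, 2018), or require enough particles for an accurate fit (Logarajah et al., 2026). Theorem 1 holds for every number of particles. Crystallisation results such as Sütő (2005), for band-limited potentials, and Cohn & Kumar (2007) identify ground states. Theorem 4 assumes only first- and second-order conditions.

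**Techniques.** Testing stability with a multiple of the derivative of the solution, and passing to a harmonic extension, are familiar from elliptic equations (Cabré & Solà-Morales, 2005). Conformal test functions go back to Hersch (1970). Averaging over blow-up centres to obtain a stationary limit follows Sandier & Serfaty (2012). To our knowledge, the stability inequality and the phase function of Appendix B are new.

## 3 BACKGROUND

**Recall with complex modes.** The amplitude $\psi=x'+i\omega x$ of the oscillator $x''=-\omega^2x+bu$ satisfies $\psi'=i\omega\psi+bu$. In discrete time we use

$$\psi_{k,n}=e^{i\omega_k}\psi_{k,n-1}+b_ku_n,\qquad \psi_{k,0}=0,$$

with $\omega_k\in\mathbb R/2\pi\mathbb Z$ and $b_k\in\mathbb R$. After reading $T$ inputs, the layer replays them by running backwards with the same weights:

$$\hat u_{T-\ell}=\sum_kb_ke^{-i\ell\omega_k}\psi_{k,T}.$$

Let $V_{k\ell}=b_ke^{i\ell\omega_k}$ for $0\le\ell<T$. For white input, the expected squared error is

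$$\mathcal R(\omega,b)=\|V^*V-I_T\|_F^2=\|VV^*-I_m\|_F^2+T-m. \tag{1}$$

**Kernel regression with real oscillators.** The layer $x_k''=-\omega_k^2x_k+\omega_kb_ku$, $y=\sum_kb_kx_k$, has memory kernel $\mathcal K(t)=\sum_kb_k^2\sin(\omega_kt)$. The target is $\mathcal K_p(t)=\int_Ip(\omega)\sin(\omega t)\,d\omega$ for a band $I$. This is the reference kernel of Anonymous (2027, Eq. 4), with $p=\nu/\omega$. For white input, the expected squared output error over $[0,T]$ is

$$\mathcal L(\omega,b)=\int_0^T(T-t)\big(\mathcal K(t)-\mathcal K_p(t)\big)^2dt. \tag{2}$$

We measure the misfit near a frequency $\omega$ by the smoothed residual density

$$\operatorname{res}(\omega)=\frac2\pi\int_0^T\Big(1-\frac tT\Big)(\mathcal K-\mathcal K_p)(t)\sin(\omega t)\,dt .$$

In both problems a mode is *active* if $b_k\ne0$.

**The Fejér kernel.** In the variable $s=T\omega$, modes interact through

$$W(s)=\frac{2(1-\cos s)}{s^2}=\int_{-1}^1(1-|t|)e^{its}dt .$$

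This kernel is nonnegative and has integral $2\pi$. It and each of its derivatives are $O(s^{-2})$. For an integer $T\ge1$,

$$W_T(s):=\sum_{j\in\mathbb Z}W(s+2\pi Tj)=\frac{2(1-\cos s)}{\mathsf d(s)^2},\qquad \mathsf d(s)=2T\sin\frac s{2T}. \tag{3}$$

In particular, $W_1\equiv1$.

## 4 THE LANDSCAPE OF A TRAINABLE SPECTRUM

### 4.1 Recall

**Theorem 1 (Benign landscape at every width; proof in Appendix C).** *Let $m,T\ge1$ be integers, and let $\mathcal R$ be the recall loss (1).*

*(a) Every local minimiser of $\mathcal R$ is global, with loss $\max\{T-m,0\}$.*

*(b) If $m\le T$, the minimisers are exactly the points with $b_k^2=1/T$ and $\omega_k=(\varphi+2\pi j_k)/T$, where $\varphi\in\mathbb R$ and the integers $j_k$ are distinct modulo $T$.*

*(c) For Lebesgue-almost every initial $(\omega,b)$, gradient flow converges to a global minimiser.*

**Interpretation.** By a rank argument, no linear memory of dimension $m$ has loss below $\max\{T-m,0\}$. Gradient flow attains this value with only $2m$ real parameters. For $m\le T$, a random spectrum becomes part of a generated one. Any $m$ of the $T$ rungs will do, because white input has the same energy at every frequency.

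### 4.2 Kernel regression

**Assumptions.** **(A1)** (frequency band) The frequencies are constrained to $I=[\omega_{\min},1]$, with $0<\omega_{\min}<1$. **(A2)** (broadband target) The density $p$ is continuous and strictly positive on $I$.

**Theorem 2 (Local minimisers are locally fitted or harmonic; proof in Appendix D).** *Under (A1)–(A2), for all $\varepsilon,R>0$ there is $T_0$ with the following property. Let $T\ge T_0$, let $m$ be arbitrary, and take any local minimiser of (2). For all $\omega\in I$ outside a set of measure at most $\varepsilon$, the window $[\omega-R/T,\omega+R/T]$ satisfies at least one of the following.*

*(a) (fitted) $|\operatorname{res}|\le\varepsilon$ throughout the window.*

*(b) (harmonic) There are $\varphi\in\mathbb R$ and distinct integers $j_k$ such that every active mode in the window has*

$$|T\omega_k-\varphi-2\pi j_k|\le\varepsilon,\qquad \Big|\frac T{2\pi}b_k^2-p(\omega)\Big|\le\varepsilon .$$

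**Interpretation.** In almost every window where error remains, the active modes occupy distinct rungs of a ladder. Each has weight close to $p(\omega)\cdot2\pi/T$, the density times the cell width. SpecOSS introduces this quadrature rule to prove an upper bound. Here local optimality forces it. The theorem is informative when $m$ is at least proportional to $T$, since otherwise most windows are empty.

Theorem 2 does not say which rungs are occupied. The next result shows that training need not choose them well. Put $\omega_j^\circ=(2\pi j+\pi/2)/T$ and $p_j=p(\omega_j^\circ)$.

**Theorem 3 (The initial allocation persists; proof in Appendix E).** *Assume (A1)–(A2). Fix $\rho\in(0,1)$, $\varepsilon\in(0,1/10]$ and a compact interval $I'$ in the interior of $I$. Suppose that $p$ has Lipschitz constant at most $\frac14\rho\varepsilon\min p$. For all large $T$, and every set $S$ of $m\ge\rho T$ integers $j$ with $\omega_j^\circ\in I'$, the region*

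$$\mathcal B_S=\Big\{T|\omega_j-\omega_j^\circ|\le\varepsilon,\ \ \Big|\frac{Tb_j^2}{2\pi p_j}-1\Big|\le\varepsilon\ \text{ for all }j\in S\Big\}$$

*is forward invariant under gradient flow and contains a local minimiser of $\mathcal L$. Uniformly in $S$,*

$$\min_{\mathcal B_S}\mathcal L=\pi^2\sum_{j\notin S,\ \omega_j^\circ\in I}p_j^2+o(T).$$

**Interpretation.** The loss is the target energy on the vacant rungs. Take $m=\lceil\rho T\rceil$ with $\rho<|I'|/2\pi$. There are then exponentially many traps. If $p$ is not constant on $I'$, the best and worst of them differ in loss by order $T$, which is the order of the loss itself. Two initial spectra of the same trainable model can therefore end at different losses.

### 4.3 Rigidity of stable equilibria

Let $X_\Lambda$ be the set of positive measures on $\mathbb R$ that give mass at most $\Lambda$ to every open unit interval. It is compact and metrisable in the vague topology. For $\mu\in X_\Lambda$, write $U=W*\mu$ and let $\mu'$ be the distributional derivative. Put $\|\alpha\|_W^2=\langle\alpha,W*\alpha\rangle$.

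We call $\mu$ an *equilibrium* if

$$U=1\quad\text{and}\quad U'=0\qquad\text{on }\operatorname{supp}\mu. \tag{4}$$

An equilibrium is *stable* if, for all real $\xi,\eta\in C_c^\infty(\mathbb R)$,

$$\|\eta\mu-\xi\mu'\|_W^2+\int\xi^2U''d\mu\ge0. \tag{5}$$

This is the second variation of $\frac12\iint W(s-r)\,d\mu\,d\mu-\int d\mu$ when atoms move with velocity $\xi$ and their weights change at relative rate $\eta+\xi'$. A $2\pi T$-periodic equilibrium, with $T$ an integer, is *periodically stable* if (5) holds on $\mathbb R/2\pi T\mathbb Z$, with $W_T$ in place of $W$.

We call $\mu$ *exact* if $U\equiv1$. We call it a *ladder measure* if $\mu=\sum_{j\in S}\delta_{\varphi+2\pi j}$ for some $\varphi$ and some, possibly empty, $S\subseteq\mathbb Z$.

**Theorem 4 (Rigidity; proof in Appendix B).** *Let $\mu$ be a random element of $X_\Lambda$ with translation-invariant law. If $\mu$ is almost surely a stable or periodically stable equilibrium, then it is almost surely exact or a ladder measure.*

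**Interpretation.** We test stability with the velocity fields $1/(s-a)$. This produces a continuous phase $\theta(a)$ on the closed upper half-plane, which at each atom equals the position of that atom modulo $2\pi$. Force balance implies that $\theta$ has no local extrema, unless all atoms have the same phase. Its variation along the real axis must then reappear at every height. Stability also forces $\theta$ to flatten at large heights, so all atoms have the same phase.

## 5 CONCLUSION

For an undamped layer with tied weights and scalar white input, harmonic spacing results from local optimality. In recall with complex modes this is exact, and the landscape is benign at every width. In kernel regression it holds asymptotically in almost every window where error remains. For slowly varying targets, the choice of occupied rungs can be fixed by the initialisation. We have not treated damping, gains of both signs, several input channels or depth, and we give no bound on training time.

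# TECHNICAL APPENDICES

## A NOTATION AND ELEMENTARY FACTS

We write $\langle\mu',f\rangle=-\int f'd\mu$, with the pairing taken in the variable $r$. Put

$$J(s)=sW(s)=2\int_0^1\sin(ts)\,dt.$$

Both $J$ and $J'$ are $O((1+|s|)^{-1})$. For $a=\sigma+i\tau\notin\operatorname{supp}\mu$ with $\tau\ge0$, let $P(r)=|r-a|^{-2}$ and define

$$M(a)=\langle\mu',P\rangle,\qquad \Phi(a)=\langle\mu',e^{ir}P\rangle,\qquad \Delta(a)=|\Phi(a)|^2-M(a)^2,$$

$$H(s,a)=\langle\mu',(1-\cos(s-r))P\rangle=M(a)-\operatorname{Re}\big(e^{-is}\Phi(a)\big),$$

$$\chi(s)=\langle\mu',J(s-r)P\rangle,\qquad \Psi(s)=\Big\langle\mu',\frac{J(s-r)}{r-a}\Big\rangle .$$

All these integrals converge absolutely, and $M,H,\chi$ are real. Since $1/(r-a)=[(s-\bar a)-(s-r)]P(r)$,

$$\Psi(s)=(s-\bar a)\chi(s)-2H(s,a),\qquad \operatorname{Im}\Psi=\tau\chi. \tag{6}$$

We use three facts repeatedly.

**(F1)** An equilibrium that is not exact has locally finite support. Indeed, $U$ extends to an entire function and equals $1$ on the support.

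**(F2)** An equilibrium supported in a coset of $2\pi\mathbb Z$ is a ladder measure. Indeed, $W$ vanishes on $2\pi\mathbb Z\setminus\{0\}$, so (4) forces unit weights.

**(F3)** If a ladder measure is not exact, then $U<1$ off its support and $U''<0$ on its support. Indeed, (3) gives $1-U=\sum_{j\notin S}W(\cdot-\varphi-2\pi j)$. This sum is nonempty, and $W''(2\pi j)>0$ for $j\neq0$.

Positive constants $c,C$ may change from line to line.

## B PROOF OF THEOREM 4

### B.1 The stability inequality

**Lemma 1.** *A stable or periodically stable equilibrium satisfies, for every $a\notin\operatorname{supp}\mu$,*

$$\int|\Psi|^2P\,d\mu\le\Delta(a). \tag{7}$$

*Proof.* Suppose first that $\mu$ is stable. By the Schur test, (5) is continuous in $(\xi,\xi',\eta)\in L^2(\mu)^3$. Using cutoffs, it extends to all $\eta\in L^2(\mu)$, with $\xi$ the real or imaginary part of $1/(s-a)$.

Since $W\ge0$, we have $\|\eta\mu\|_W^2\le\int\eta^2U\,d\mu=\int\eta^2d\mu$. Choose $\eta=W*(\xi\mu')$. Then

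$$\int|W*(\xi\mu')|^2d\mu\le\|\xi\mu'\|_W^2+\int\xi^2U''d\mu
=-\tfrac12\big\langle\mu'\otimes\mu',\,|\xi(s)-\xi(r)|^2W(s-r)\big\rangle. \tag{8}$$

The equality uses $\langle\mu',\xi^2U'\rangle=-\int\xi^2U''d\mu$, which follows from (4). Adding the real and imaginary parts, the inequality between the outer terms holds for $\xi(s)=1/(s-a)$.

For this choice,

$$|\xi(s)-\xi(r)|^2W(s-r)=2(1-\cos(s-r))P(s)P(r),$$

so the right side of (8) is $\Delta(a)$. On the support we have $W*\mu'=0$, and therefore

$$W*(\xi\mu')(s)=\big\langle\mu',W(s-r)(\xi(r)-\xi(s))\big\rangle=\frac{\Psi(s)}{s-a}. \tag{9}$$

This proves (7) in the stable case.

In the periodic case, (8) holds on the circle with $W_T$. Take $\xi(s)=\frac1{2T}\cot\frac{s-a}{2T}$, for which

$$\xi(r)-\xi(s)=\frac{\mathsf d(s-r)}{\mathsf d(r-a)\mathsf d(s-a)}.$$

Write $r_j=r+2\pi Tj$. The partial fraction expansion of the cotangent gives

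$$\sum_jP(r_j)=\frac\gamma{|\mathsf d(r-a)|^2},\qquad 
\sum_j\frac{s-a}{(s-r_j)(r_j-a)}=\frac{\mathsf d(s-a)}{\mathsf d(s-r)\mathsf d(r-a)},$$

where $\gamma=\sinh(\tau/T)/(\tau/T)$, and $\gamma=1$ if $\tau=0$. By the first identity, the right side of (8) is $\gamma^{-2}\Delta(a)$. By the second, $(s-a)\Psi(s)$ is periodic, and $W_T*(\xi\mu')(s)=(s-a)\Psi(s)/\mathsf d(s-a)^2$ on the support. Hence

$$\Delta(a)\ge\int_{[0,2\pi T)}|(s-a)\Psi(s)|^2\Big(\sum_jP(s+2\pi Tj)\Big)^2d\mu\ge\int_{\mathbb R}|(s-a)\Psi|^2P^2d\mu,$$

which is (7). □

In Appendices B.2–B.4, $\mu$ is an equilibrium that satisfies (7) and is **neither exact nor a ladder measure**. By (F1), it has the form $\mu=\sum_kw_k\delta_{s_k}$, with $w_k>0$ and distinct, locally finite $s_k$.

### B.2 Nondegeneracy

**Lemma 2.** *$\Delta(a)>0$ for every $a\notin\operatorname{supp}\mu$.*

*Proof.* Otherwise (7) gives $\Delta(a)=0$ and $\Psi=0$ on the support. Let $\mu_R$ be the restriction of $\mu$ to $[-R,R]$.

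*Real $a$.* Let $\xi=1/(s-a)$. Identity (9) uses only (4), so $W*(\xi\mu')=0$ on the support. Integrate this against $\mu_R$ and put $U_R=W*\mu_R$. We obtain

$$0=\int\xi^2U_R\,d\mu-\int\xi U_R'\,d\mu .$$

The first integral tends to $\int\xi^2d\mu>0$. On the support, $|U_R'(s)|\le C/(1+\big||s|-R\big|)$. For $|s|>R$ this follows from the decay of $W'$, and for $|s|\le R$ it follows from $U_R'(s)=-W'*(\mu-\mu_R)(s)$. The second integral is therefore $O(R^{-1}\log R)$, a contradiction.

*Nonreal $a$.* Translate so that $a=i\tau$. By (6), both $\chi$ and $H(\cdot,a)$ vanish on the support. If $|M|=|\Phi|\ne0$, then $H(\cdot,a)$ has one zero modulo $2\pi$, contrary to (F2). Thus $M=\Phi=0$.

Consider first a compactly supported real measure $\lambda$, and use a subscript for the quantities of Appendix A formed from it. Suppose that $M_\lambda=\Phi_\lambda=0$. Put

$$\hat\lambda(t)=\int e^{itr}d\lambda,\qquad f_\lambda(t)=i\langle\lambda',e^{itr}P\rangle.$$

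Then

$$\tau^2f_\lambda-f_\lambda''=t\hat\lambda,\qquad f_\lambda(0)=f_\lambda(1)=0,\qquad \int\chi_\lambda\,d\lambda=2\operatorname{Re}\int_0^1\hat\lambda\,\overline{f_\lambda}\,dt .$$

Write $f_\lambda=tg$, with $g$ smooth and $g(1)=0$. Integration by parts gives

$$\int\chi_\lambda\,d\lambda=2\int_0^1t\big(\tau^2|g|^2+|g'|^2\big)dt+|g(0)|^2\ge2\tau^2\int_0^1|f_\lambda|^2dt. \tag{10}$$

The vector $(M,\Phi)$ of $\mu_R$ tends to zero. It lies in the real span of the corresponding vectors of point masses, and this span is finite-dimensional. We can therefore choose $\lambda_R=\mu_R+e_R$ with $M_{\lambda_R}=\Phi_{\lambda_R}=0$, where $e_R\to0$ is supported on a fixed finite set. By (6), uniformly in $R$,

$$|\chi_{\lambda_R}(s)|=\frac{|\Psi_{\lambda_R}(s)|}{|s-a|}\le\frac C{1+|s|}\int\frac{d|\lambda_R|(r)}{(1+|s-r|)(1+|r|)}\le\frac{C\log(2+|s|)}{(1+|s|)^2}.$$

Dominated convergence now extends the inequality (10) to $\lambda=\mu$. Its left side is then zero. Hence $f_\mu=0$ on $[0,1]$, and by conjugation on $[-1,1]$.

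It follows that the distribution $t\hat\mu=\tau^2f_\mu-f_\mu''$ vanishes on $(-1,1)$. For $0<\alpha<1$, the function $W(\alpha\,\cdot)$ has spectrum in $[-\alpha,\alpha]$, so $W(\alpha\,\cdot)*\mu'=0$. Letting $\alpha\uparrow1$ gives $U'\equiv0$. Since $\mu\neq0$, (4) makes $\mu$ exact, a contradiction. □

### B.3 The phase and its maximum principle

By Lemma 2, $H(\cdot,a)$ has two simple zeros modulo $2\pi$. Let $\theta(a)$ be the zero at which $H$ increases. There $\partial_sH=\sqrt{\Delta(a)}$, so $\theta$ is smooth off the support.

**Lemma 3.** *The phase extends to a continuous real function on the closed upper half-plane, with $\theta(s_k)\equiv s_k \pmod{2\pi}$. It has no local maximum or minimum there, including on the real axis.*

*Proof.* We have

$$H(s,a)=\sum_lw_l\big[\sin(s-s_l)P(s_l)-(1-\cos(s-s_l))P'(s_l)\big]. \tag{11}$$

Let $\varrho=|a-s_k|\to0$ and take $s=s_k\pm\varrho/2$. In the $k$-th bracket, the first term is $\pm(1+o(1))/(2\varrho)$. The second has modulus at most $(\varrho^2/8)(2\varrho^{-3})=1/(4\varrho)$. The rest of the sum stays bounded. Thus $H(\cdot,a)$ passes from negative to positive on $[s_k-\varrho/2,s_k+\varrho/2]$, and its only zero there is $\theta(a)$. This gives a continuous extension modulo $2\pi$. It lifts to a real function because the half-plane is simply connected.

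Fix any $a_0$ in the closed half-plane and put $h(a)=H(\theta(a_0),a)$. For $a\neq a_0$ near $a_0$, the sign of $h(a)$ is that of $\theta(a_0)-\theta(a)$. At an atom this follows from the previous paragraph, and elsewhere from the implicit function theorem.

Regard $h$ as a function of $(\sigma,\mathbf y)\in\mathbb R\times\mathbb R^3$, through $a=\sigma+i|\mathbf y|$. Then $P(s_l)$ is the Newtonian kernel of $\mathbb R^4$ with pole $(s_l,0)$, and $P'(s_l)$ is one of its derivatives. Hence $h$ is harmonic away from the atoms.

If $a_0$ is not an atom, then $h(a_0)=0$ by definition. If $a_0=s_k$, the $k$-th term of (11) vanishes identically, so $h$ is harmonic near $s_k$ as well. In that case

$$h(s_k)=\tfrac12\sum_{l\ne k}w_lW'(s_k-s_l)=\tfrac12U'(s_k)=0 .$$

If $\theta$ had a local extremum at $a_0$, then $h$ would have one too. The strong maximum principle and analyticity would give $h\equiv0$. But the $l$-th term of (11) is unbounded near $s_l$ unless $s_l\equiv\theta(a_0)\pmod{2\pi}$. All atoms would lie in one coset, contrary to (F2). □

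**Lemma 4.** *Let $\sigma_1<\sigma_2$ lie outside the support. Let $\Gamma$ consist of the two vertical sides and the top of a rectangle in the upper half-plane with base $[\sigma_1,\sigma_2]$. For all $\sigma_1<t_0<\dots<t_n<\sigma_2$,*

$$\sum_i|\theta(t_{i+1})-\theta(t_i)|\le\int_\Gamma|\nabla\theta| .$$

*Proof.* Fix a level $v$ different from every $\theta(t_i)$. Let $N(v)$ be the number of sign changes of the sequence $\theta(t_i)-v$. In the closed rectangle, every component of $\{\theta>v\}$ or $\{\theta<v\}$ meets $\Gamma$, since otherwise it would contain a local extremum.

Choose $N(v)+1$ of the points $t_i$ with alternating signs, and join each to $\Gamma$ by a path inside its component. Consecutive paths are disjoint. By planarity, their endpoints occur along $\Gamma$ in the same order. Hence $\theta$ takes the value $v$ at least $N(v)$ times on $\Gamma$. Integrate over $v$ and apply the area formula on $\Gamma$. □

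### B.4 The phase flattens with height

**Lemma 5.** *For each $\delta>0$ there are $\tau_0$ and $C_\delta$, depending only on $\delta$ and $\Lambda$, with the following property. If $\tau\ge\tau_0$ and $\int_{\sigma-\tau}^{\sigma+\tau}(U')^2\ge\delta\tau$, then $|\nabla\theta(\sigma+i\tau)|\le C_\delta\tau^{-1/2}$.*

*Proof.* For $\tau\ge2$ we have $\int P\,d\mu\le C/\tau$. By (6), (7) and Cauchy–Schwarz,

$$\Delta\ge\tau^2\int\chi^2P\,d\mu\ge c\tau^3\Big(\int\chi P\,d\mu\Big)^2. \tag{12}$$

We also have $|P'(r)|\le2|r-a|^{-3}$ and $|P(r)-P(s)|\le C\min\{|r-s|\tau^{-3},\tau^{-2}\}$. Splitting the convolutions at $|r-s|=\tau$ gives, uniformly in $s$,

$$J*(P'\mu)=O(\tau^{-3}\log\tau),\qquad W'*(P\mu)=PU'+O(\tau^{-3}\log\tau).$$

Since $J'(s)=2\int_0^1t\cos(ts)\,dt$, Plancherel's theorem gives

$$\int\big(J'*(P\mu)\big)P\,d\mu=2\int_0^1t\,|\widehat{P\mu}|^2dt\ge\frac1{2\pi}\|W'*(P\mu)\|_{L^2}^2 .$$

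On $[\sigma-\tau,\sigma+\tau]$ we have $P\ge1/(2\tau^2)$. The last quantity is therefore at least $c\delta\tau^{-3}-C\tau^{-5}\log^2\tau$. Using $\chi=J'*(P\mu)-J*(P'\mu)$, we obtain

$$\int\chi P\,d\mu\ge c\delta\tau^{-3}-C\tau^{-4}\log\tau .$$

For large $\tau$, (12) now gives $\Delta\ge c\delta^2\tau^{-3}$. Finally, (11) gives $|\nabla_aH|\le C\tau^{-2}$, and $|\nabla\theta|=|\nabla_aH|/\sqrt\Delta$. □

### B.5 Conclusion of the proof

By ergodic decomposition we may assume that the law is ergodic. Being exact and being a ladder measure are invariant events. Suppose that almost surely neither holds.

Then $U$ is almost surely nonconstant, so $\delta=\mathbb E\,U'(0)^2>0$. By the ergodic theorem, $(2\tau)^{-1}\int_{-\tau}^\tau(U')^2\to\delta$ almost surely. Call a real point $\sigma\notin\operatorname{supp}\mu$ *good* if

$$\int_{\sigma-\tau}^{\sigma+\tau}(U')^2\ge\delta\tau\ \text{ for all }\tau\ge L,\qquad \int_0^L|\nabla\theta(\sigma+i\tau)|\,d\tau\le L'.$$

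Choose $L\ge\tau_0(\delta/2)$, and then $L'$, so that $0$ is good with positive probability. Almost surely there are then arbitrarily large good points.

Take good points $\sigma_1<\sigma_2$ with $\ell=\sigma_2-\sigma_1\ge L$, and use the rectangle of height $2\ell$. Lemma 5, with $\delta/2$, applies on the vertical sides above height $L$. It also applies on the top, because $[\sigma-2\ell,\sigma+2\ell]$ contains $[\sigma_1-\ell,\sigma_1+\ell]$ for every $\sigma\in[\sigma_1,\sigma_2]$. Hence

$$\int_\Gamma|\nabla\theta|\le2L'+C\sqrt\ell.$$

Order the atoms, which by stationarity are unbounded in both directions. Define the stationary random measure

$$D=\sum_k\operatorname{dist}(s_{k+1}-s_k,2\pi\mathbb Z)\,\delta_{s_k}.$$

Lemmas 3 and 4 give $D([\sigma_1,\sigma_2])\le\pi+2L'+C\sqrt\ell$. Divide by $\ell$ and let $\sigma_2\to\infty$ through good points. By the ergodic theorem, $D$ has intensity zero, so $D=0$ almost surely. By (F2), $\mu$ is a ladder measure, a contradiction. □

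## C PROOF OF THEOREM 1

By (1), $\mathcal R\ge\max\{T-m,0\}$. For $m\le T$, equality means $VV^*=I_m$, which is exactly the description in (b). For $m>T$, equally spaced frequencies with $b_k^2=1/m$ give zero loss.

**Second-order critical points.** Put $s_k=T\omega_k$ and $w_k=Tb_k^2$. Let $\mu$ be the $2\pi T$-periodic extension of $\sum_kw_k\delta_{s_k}$. Then

$$\mathcal R=T-2\sum_kw_k+\sum_{k,l}w_kw_lW_T(s_k-s_l),$$

$$\partial_{b_k}\mathcal R=4Tb_k\big(U(s_k)-1\big),\qquad \partial_{\omega_k}\mathcal R=2Tw_kU'(s_k). \tag{13}$$

Suppose that the gradient vanishes and the Hessian is positive semidefinite. Then $\mu$ is a periodically stable equilibrium. Apply Theorem 4 to its translate by a uniform point of $[0,2\pi T)$. It follows that $\mu$ is exact or a ladder measure.

If $\mu$ is exact, the Fourier coefficients of $U$ give $\sum_kb_k^2e^{in\omega_k}=\delta_{n0}$ for $|n|<T$. Thus $V^*V=I_T$ and $\mathcal R=0$.

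Otherwise (F3) applies. Two active modes cannot share a frequency. If they did, velocities $\dot s_k=1/w_k$ and $\dot s_l=-1/w_l$ would leave $\mu$ unchanged to first order, and would give second derivative $2U''(s_k)(w_k^{-1}+w_l^{-1})<0$. An inactive mode must lie on the support, since elsewhere $\partial_{b_k}^2\mathcal R=4T(U(s_k)-1)<0$.

If all modes are active, we conclude that $VV^*=I_m$. The only remaining case, which we call *exceptional*, has an inactive mode $k$ at the frequency of an active mode $l$.

**Local minimisers.** At an exceptional point, move mode $k$ slightly off the support. The loss does not change. Now $U(s_k)<1$, so a small nonzero $b_k$ lowers it. Exceptional points are therefore not local minimisers, which proves (a) and (b).

**Gradient flow.** We use two standard results. A precompact gradient trajectory of a real-analytic function has finite length and converges to a critical point (Łojasiewicz, 1984). For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a linearly unstable fixed point form a null set (Lee et al., 2019).

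The function $\mathcal R$ is analytic and has compact sublevel sets. Apply the second result to the time-one map of its flow. Almost every trajectory then starts with all $b_k\neq0$ and converges to a second-order critical point.

Suppose that the limit is exceptional. At late times $U$ is concave between $s_k$ and $s_l$, and $b_l$ is bounded away from zero. By (13),

$$U(s_k)-1\le U(s_l)-1+U'(s_l)(s_k-s_l)\le C|\nabla\mathcal R| .$$

Hence $\frac d{dt}\log|b_k|\ge-C|\nabla\mathcal R|$. The right side is integrable because the trajectory has finite length. By (13), $b_k$ also cannot vanish in finite time. So $b_k$ does not tend to zero, a contradiction. This proves (c). □

## D PROOF OF THEOREM 2

**Reduction to the Fejér energy.** Put $s_k=T\omega_k$, $w_k=Tb_k^2/2\pi$ and $\mu=\sum_kw_k\delta_{s_k}$. Let $p_T(s)=p(s/T)\mathbf 1_{TI}(s)$ and $\kappa=\mu-p_T\,ds/2\pi$. Then

$$(\mathcal K-\mathcal K_p)(t)=\frac{2\pi}T\int\sin(st/T)\,d\kappa(s).$$

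With $\widetilde W(s,r)=W(s-r)-W(s+r)$, this gives

$$\mathcal L=\pi^2\iint\widetilde W\,d\kappa\,d\kappa,\qquad G(s):=\operatorname{res}(s/T)=\int\widetilde W(s,r)\,d\kappa(r),$$

$$\partial_{w_k}\mathcal L=2\pi^2G(s_k),\qquad \partial_{s_k}\mathcal L=2\pi^2w_kG'(s_k). \tag{14}$$

At a local minimiser, $G=0$ at every active mode, and $G'=0$ at those in the interior of $TI$. Vary the interior active modes with velocities $\xi_k$ and arbitrary changes of weight, and let $\dot\mu$ be the derivative of the measure. The second-order condition is

$$\langle\dot\mu\otimes\dot\mu,\widetilde W\rangle+\sum_kw_k\xi_k^2G''(s_k)\ge0. \tag{15}$$

**A bound independent of $m$.** Let $N=\mu(\mathbb R)$. For $s,r\in TI$, the function $W(s+r)$ and its first two derivatives are $O(T^{-2})$. The equation $G=0$ therefore gives $U\le C+CN/T^2$ on the support.

Cauchy–Schwarz over the $O(T)$ unit intervals covering $TI$ gives $\int U\,d\mu\ge cN^2/T$. Together these bounds give $N\le CT$ for large $T$. Thus $U\le C$ on the support, and $\mu$ has uniformly bounded mass on unit intervals. Moreover, $W(s+r)$ contributes only $O(1/T)$ to $G$, $G'$ and $G''$ on $TI$.

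**The local limit.** Take any sequence of local minimisers with $T_n\to\infty$ and arbitrary widths. Let $\Omega_n$ be uniform on $I$, and define

$$\mu_n=\frac1{p(\Omega_n)}\sum_kw_k\,\delta_{s_k-T_n\Omega_n}.$$

These measures lie in a fixed $X_\Lambda$. Pass to a subsequence. By Skorokhod's representation theorem, we may assume that $(\Omega_n,\mu_n)\to(\Omega,\mu_\infty)$ almost surely.

Translating $\mu_n$ by a fixed amount corresponds to shifting $\Omega_n$ by $O(1/T_n)$ and multiplying by a factor $1+o(1)$. Hence the law of $\mu_\infty$ is translation invariant.

Almost surely $\Omega$ is interior to $I$. Put $U_\infty=W*\mu_\infty$. The decay of $W$ and the continuity of $p$ give

$$G(T_n\Omega_n+\cdot)\to p(\Omega)\,(U_\infty-1)\qquad\text{in }C^2_{\rm loc}(\mathbb R). \tag{16}$$

Every point of $\operatorname{supp}\mu_\infty$ is a limit of atoms of $\mu_n$, so $\mu_\infty$ satisfies (4). For compactly supported $\xi$ and $\eta$, dividing (15) by $p(\Omega_n)^2$ and passing to the limit gives (5). By Theorem 4, $\mu_\infty$ is almost surely exact or a ladder measure.

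**Return to finite $T$.** If $\mu_\infty$ is exact, (16) gives alternative (a) for large $n$.

Otherwise (F3) applies. Active modes are zeros of $G$, so in the rescaled picture they can accumulate only at atoms of $\mu_\infty$. Two active modes $k,l$ cannot approach the same atom. To see this, take $\xi_k=1/w_k$ and $\xi_l=-1/w_l$, with all weights fixed. The first term of (15) tends to zero. The second is $G''(s_k)/w_k+G''(s_l)/w_l\le-c$, because the weights are bounded above.

For large $n$, each atom of $\mu_\infty$ in $[-R,R]$ thus has exactly one active mode near it. By vague convergence, the weight of that mode tends to $p(\Omega)$. This is alternative (b).

The probability that both alternatives fail at $\Omega_n$ therefore tends to zero along a subsequence. The original sequence was arbitrary, so the theorem follows. □

## E PROOF OF THEOREM 3

We use the notation of Appendix D. Scale $p$ and the weights together so that $\min p=1$. This does not change the signs in (14). In $\mathcal B_S$ we then have

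$$0.9\le w_j\le1.2,\qquad s_j=2\pi j+\pi/2+\vartheta_j,\qquad |\vartheta_j|\le\varepsilon.$$

We show that the negative gradient points strictly inward on every face. All estimates are uniform in $S$.

**Weight faces.** We have

$$G(s_j)=w_j-p_j+\sum_{l\ne j}w_lW(s_j-s_l)+o(1).$$

Since $|s_j-s_l|\ge6|j-l|$, each $W(s_j-s_l)$ is at most $\varepsilon^2/(9(j-l)^2)$. The sum therefore lies in $[0,\varepsilon^2]$. On the faces $w_j=(1\pm\varepsilon)p_j$, the sign of $G(s_j)$ is thus $\pm$, as required.

**Frequency faces.** Integration by parts shows that $p_T$ contributes at most $\rho\varepsilon/(4T)+O(T^{-2})$ to $|G'(s_j)|$. Here we use that the ends of $TI$ are at distance at least $cT$ from $s_j$. For the atoms we use

$$W'(x)=\frac{2\sin x}{x^2}-\frac{4(1-\cos x)}{x^3}.$$

Suppose that $\vartheta_j=\varepsilon$. For $l\ne j$, the difference $x=s_j-s_l$ is congruent modulo $2\pi$ to $d=\varepsilon-\vartheta_l\in[0,2\varepsilon]$, and $6\le|x|\le2T$. Hence

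$$W'(s_j-s_l)=\frac{2\sin d}{x^2}\Big(1-\frac{2\tan(d/2)}x\Big)\ge\frac{1.9\sin(\varepsilon-\vartheta_l)}{4T^2}.$$

The final bound also holds for $l=j$, where both sides vanish. Next, $s_j+s_l\equiv\pi+\varepsilon+\vartheta_l\pmod{2\pi}$, so

$$-W'(s_j+s_l)\ge\frac{2\sin(\varepsilon+\vartheta_l)}{4T^2}-O(T^{-3}).$$

The two sines are nonnegative, and their sum is $2\sin\varepsilon\cos\vartheta_l\ge1.9\varepsilon$. For large $T$, every mode therefore contributes at least $\varepsilon/(2T^2)$ to $G'(s_j)$. As $m\ge\rho T$,

$$G'(s_j)\ge\frac{\rho\varepsilon}{4T}-O(T^{-2})>0.$$

The same computation gives $G'(s_j)<0$ when $\vartheta_j=-\varepsilon$.

It follows that $\mathcal B_S$ is forward invariant. The minimum of $\mathcal L$ over $\mathcal B_S$ is attained in its interior, and so is a local minimum of $\mathcal L$.

**The loss.** The term $W(s+r)$ contributes $O(1)$ to $\mathcal L$. Expanding the remaining term gives

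$$\frac{\mathcal L}{\pi^2}=\sum_{j\in S}(w_j-p_j)^2+\sum_{j\ne l}w_jw_lW(s_j-s_l)+\frac T{2\pi}\int_Ip^2-\sum_{j\in S}p_j^2+o(T).$$

The first two sums are nonnegative, and both vanish when $w_j=p_j$ and $\vartheta_j=0$ for all $j$. Finally, $\frac T{2\pi}\int_Ip^2=\sum_{\omega_j^\circ\in I}p_j^2+o(T)$, which gives the stated minimum. □
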